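# Super-Algebraic Convergence of a Bayesian ODE Solver with Squared Exponential Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The probabilistic solver of Chkrebtii, Campbell, Girolami and Calderhead conditions a Gaussian process on evaluations of a vector field at sequentially sampled states. Their main theorem asserts pointwise convergence, of first order, when the length-scale shrinks with the step size. We study the same algorithm, with squared exponential covariance, for globally Lipschitz systems. Each grid point is placed where the predictive variance of the derivative reaches a fixed tolerance. On this grid, with a suitable length-scale, the solver converges uniformly in time without further smoothness assumptions. With $M$ evaluations its error is $O((\log M/M)^q)$ if the solution has $q+1$ bounded derivatives, and $O(e^{-c\sqrt M})$ if the solution is analytic. For fixed hyperparameters and solutions that are entire of order at most two, the smallest error of the solver over all grids is $\exp\{-(\frac12+o(1))\sqrt{(\log 2)M\log M}\}$, and our grid attains this rate. We also show that the original theorem needs correction: on equally spaced grids, with length-scale proportional to the step, the squared exponential solver is inconsistent even for $u_t=1$.

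**Keywords:** Bayesian Numerical Analysis, Gaussian Processes, Initial Value Problems, Convergence Rates, Grid Design.

## 1 Accuracy of Probabilistic Solvers for Differential Equations

A probabilistic solver describes the unknown solution of a differential equation by a distribution over trajectories. To be useful in inference, this distribution should concentrate quickly on the exact solution, and its spread should reflect the remaining error. We examine both requirements for the *Initial Value Problem*

$$u_t(t)=f(t,u(t)),\quad t\in[0,1],\qquad u(0)=u^*(0)\in\mathbb R^P. \tag{1}$$

Throughout, $f$ is continuous, and is globally Lipschitz in $u$ with constant $L$. The exact solution is $u^*$. Other bounded time intervals reduce to $[0,1]$ by rescaling.

### 1.1 Overview of Existing Convergence Results

Building on Skilling (1991), Chkrebtii et al. (2014) proposed a solver that alternates between sampling the next state and conditioning on the vector field evaluated there. Their Theorem 8.4 asserts that $\mathrm E|u(t)-u^*(t)|\to0$ for scalar problems whose solutions have bounded second order Taylor remainders. The argument takes the length-scale and prior variance to be $O(h)$, where $h$ is the largest step, and arrives at a bound of order $h$. The journal version (Chkrebtii et al., 2016, Theorem 1) states this rate for a variant with zero mismatch variance.

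Higher orders have since been obtained for other constructions. Randomly perturbed classical integrators can retain the order of the underlying method (Conrad et al., 2017; Lie et al., 2019). For Gauss–Markov priors with $q$ derivatives, Kersting et al. (2020) prove local order $q+1$, and global order $q$ when $q=1$. Schober et al. (2019) identify a steady state filter with a third order Nordsieck method. Tronarp et al. (2021) prove global order $q$ for the maximum a posteriori estimate, which is defined by a nonlinear optimisation problem. For partial differential equations with noisy collocation data, Gaudlitz and Wang (2026) obtain algebraic contraction rates and Gaussian limits.

All of these rates have a fixed algebraic order. Faster rates are known for Bayesian quadrature with the squared exponential kernel (see Mahsereci and Karvonen, 2026), where the integrand is evaluated exactly. In (1), each evaluation inherits the errors of all earlier ones, and this feedback must be controlled. We know of no earlier super-algebraic rate for a sequential Gaussian process solver of (1).

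### 1.2 Contributions of the Paper

We keep the prior, sampling step and mismatch variances of Chkrebtii et al. (2014), and choose only the grid and hyperparameters. For the squared exponential covariance on this grid, we bound the solver error by the error of approximating $u_t^*$ in the reproducing kernel Hilbert space. This gives uniform consistency for every problem (1), and rates that improve without limit with the smoothness of the solution. When $u_t^*$ belongs to that space, the reported standard deviation bounds the error of the mean up to a constant.

We then determine how fast this solver can converge when its hyperparameters are fixed. Its rule for the mismatch variance extracts exactly half a bit from each evaluation after the first. This yields a lower bound valid on every grid. For entire solutions of order at most two our upper bound matches it, including the constant in the exponent.

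Our proofs do not use the original theorem, which we show to be false as stated.

### 1.3 Structure of the Paper

Section 2 recalls the solver and Section 3 defines the grid. Section 4 states the main results, Section 5 gives two examples on equally spaced grids, and Section 6 discusses scope. Proofs are in the Appendix.

## 2 Gaussian Prior and Sequential Probabilistic Integration

The components of $u_t$ have independent centred Gaussian process priors with covariance $\tau^2k$, and $u(t)=u^*(0)+\int_0^tu_t$. Except in Section 5.2, we use the squared exponential covariance with length-scale $\lambda$ and precision $\alpha$,

$$k(s,t)=\exp\{-(s-t)^2/4\lambda^2\},\qquad \tau^2=\sqrt\pi\,\lambda/\alpha. \tag{2}$$

Let $H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R$. We write $\|\cdot\|$ for the norm of $H$ or $H^P$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$.

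A grid is a sequence $0=s_1<s_2\le\dots\le s_N=1$, and $h$ denotes its largest step. The solver treats the evaluation $\mathrm f_j$ as an observation of $u_t(s_j)$ with independent $\mathcal N(0,\tau^2r_jI)$ error. After $n$ evaluations, the state has mean

$$m^n(t)=u^*(0)+\sum_{j=1}^n\big[(K_n+R_n)^{-1}z_n(t)\big]_j\,\mathrm f_j,$$

where $K_n=(k(s_i,s_j))_{i,j\le n}$, $R_n=\mathrm{diag}(r_1,\dots,r_n)$ and $z_n(t)=(\int_0^tk(s,s_j)\,ds)_{j\le n}$. The posterior variances of a component of $u(t)$ and of $u_t(t)$ are written $\tau^2\sigma_n^2(t)$ and $\tau^2v_n(t)$.

**Algorithm 1** (Chkrebtii et al., 2014). Sample a probabilistic solution of (1).

1. Set $\mathrm f_1=f(0,u^*(0))$ and $r_1=0$.
2. For $n=1,\dots,N-1$:
   - draw $Z_{n+1}\sim\mathcal N(0,I_P)$ and set $X_{n+1}=m^n(s_{n+1})+\tau\sigma_n(s_{n+1})Z_{n+1}$;
   - set $\mathrm f_{n+1}=f(s_{n+1},X_{n+1})$ and $r_{n+1}=v_n(s_{n+1})$.
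3. Return a draw $u$ from the Gaussian process conditioned on $\mathrm f_1,\dots,\mathrm f_N$.

The quantities $r_n$, $v_n$ and $\sigma_n$ depend only on $k$ and the grid. Both $v_n(t)$ and $\sigma_n(t)$ are non-increasing in $n$, and $v_n(s_n)=r_n/2$. We measure accuracy by

$$\mathcal E=\big(\mathrm E\,\|u-u^*\|_\infty^2\big)^{1/2},$$

where the expectation covers all sampling in the algorithm. This dominates the criterion $\mathrm E|u(t)-u^*(t)|$ of the original theorem.

## 3 Discretisation at Constant Predictive Variance

Fix a tolerance $\varepsilon\in(0,1)$ and write $\ell=\log(1/\varepsilon)$. The *equal-variance grid* starts at $s_1=0$ and continues, while $s_n<1$, by

$$s_{n+1}=\min\big(\{t\in(s_n,1]:v_n(t)=\varepsilon\}\cup\{1\}\big). \tag{3}$$

Since $v_n$ is continuous and $v_n(s_n)\le\varepsilon/2$, every step is positive. By construction $r_n=\varepsilon$ for $1<n<N$, and $v_n\le\varepsilon$ on $[0,s_{n+1}]$. The grid depends only on $\lambda$ and $\varepsilon$, so it requires no evaluations of $f$.

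Posterior quantities have been used to select steps before, through information criteria (Chkrebtii and Campbell, 2019) and local error estimates (Schober et al., 2019; Bosch et al., 2021). Thresholds on predictive variance also appear in sparse kernel regression (Engel et al., 2004). Our contribution is the proof that (3) makes Algorithm 1 stable, and the rates that follow.

## 4 Convergence of the Probabilistic Solution

### 4.1 A General Error Bound

**Theorem 4.1** (Error bound). *For each $\lambda_0>0$ there are $\varepsilon_0=\varepsilon_0(\lambda_0)>0$ and $C=C(\lambda_0,L)$ with the following property. Apply Algorithm 1 to (1) with covariance (2) and grid (3), where $\lambda\le\lambda_0$, $\varepsilon\le\varepsilon_0$ and $\alpha>0$. Then:*

*(i) The grid satisfies $N\le C(\ell^2+\ell^{3/2}/\lambda)$ and $h\le C\lambda\ell^{-3/2}$.*

*(ii) The error satisfies*

$$\mathcal E\le C\inf_{g\in H^P}\Big\{\log(e+\lambda\sqrt\ell)\,\|u_t^*-g\|_\infty+\sqrt{\varepsilon h}\,\|g\|\Big\}+C\tau\sqrt{P\varepsilon}.$$

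*(iii) If $u^*_t$ agrees on $[0,1]$ with some $g\in H^P$, then for every $t\in[0,1]$,*

$$\mathrm E|m^N(t)-u^*(t)|^2\le C\big(P+\|g\|^2/\tau^2\big)\,\tau^2\sigma_N^2(t).$$

Part (iii) compares the actual error with the variance $\tau^2\sigma_N^2(t)$ reported by the solver. Part (ii) gives the following rates for a budget of $M$ evaluations. The additional smoothness is required only of the solution, and not of $f$.

**Corollary 4.2** (Consistency and rates). *In the setting of Theorem 4.1, let $\alpha^{-1}$ remain bounded.*

*(a) If $\varepsilon\to0$ and $\lambda\sqrt\ell$ remains bounded, then $\mathcal E\to0$.*

*(b) Suppose $u^*_t\in W^{q,\infty}(0,1)$ for an integer $q\ge1$. Take $\ell=4q\log M$ and $\lambda=C_1\ell^{3/2}/M$, with $C_1$ a sufficiently large constant. For large $M$, we have $N\le M$ and $\mathcal E=O((\log M/M)^q)$.*

*(c) Suppose $u^*$ is analytic in a complex neighbourhood of $[0,1]$. Take $\ell=c_1\sqrt M$ and $\lambda=\ell^{-1/2}$, with $c_1$ a sufficiently small constant. For large $M$, we have $N\le M$ and $\mathcal E\le e^{-c\sqrt M}$, where $c>0$ does not depend on $M$.*

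### 4.2 The Optimal Rate at Fixed Hyperparameters

**Theorem 4.3** (Exact rate). *Fix $\lambda,\alpha>0$ in (2), and put $\Psi(M)=\frac12\sqrt{(\log2)\,M\log M}$. The following hold for Algorithm 1 as $M\to\infty$.*

*(i) Uniformly over all problems (1) and all grids with at most $M$ points,*

$$\mathcal E\ \ge\ \sup_{t\in[0,1]}\mathrm E|u(t)-u^*(t)|\ \ge\ e^{-(1+o(1))\Psi(M)}.$$

*(ii) If $u^*$ extends to an entire function of order at most two, there are equal-variance grids with at most $M$ points for which*

$$\mathcal E\le e^{-(1-o(1))\Psi(M)}.$$

Part (ii) covers, for example, every linear system with constant coefficients.

## 5 Examples on Equally Spaced Grids

In this section $s_j=(j-1)h$ with $h=1/(N-1)$.

### 5.1 Length-Scale Proportional to the Step

On the grid (3), the ratio $h/\lambda$ tends to zero with $\varepsilon$. The original theorem allows this ratio to stay fixed.

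**Proposition 5.1** (Inconsistency). *Take covariance (2) with $\lambda=\kappa h$ for a fixed $\kappa>0$. Let $P=1$, $f\equiv1$ and $u^*(0)=0$. For any $\alpha=\alpha(h)$ and any deterministic mismatch variances $r_j\ge0$,*

$$\liminf_{h\to0}\mathrm E|u(1)-u^*(1)|\ \ge\ 1-\Big(\sum_{j\in\mathbb Z}e^{-4\pi^2\kappa^2j^2}\Big)^{-1}>0.$$

With $\alpha^{-1}=h^3$ all prior covariances are $O(h^4)$, so conditions (23) and (24) of Chkrebtii et al. (2014) hold. The proposition therefore contradicts their Theorem 8.4. It also covers zero mismatch variance under the scaling $\lambda\propto h$ suggested by Chkrebtii et al. (2016, Section 3.4).

The displayed bound is very small for $\kappa\ge1$, and serves only to rule out convergence. It is an instance of the saturation of Gaussian approximation (Maz'ya and Schmidt, 1996). In a related observation, Schober et al. (2014) show that this kernel does not reproduce Euler's method at any finite length-scale.

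### 5.2 The Uniform Kernel

For the second covariance used by Chkrebtii et al. (2014), our method gives first order convergence when the length-scale is held fixed.

**Proposition 5.2** (Uniform kernel). *Let $k(s,t)=(2\lambda-|s-t|)_+$ and $\tau^2=1/\alpha$, with $h\le\lambda\le1$. If $u_t^*\in W^{1,2}(0,1)$, then Algorithm 1 satisfies*

$$\sup_{t\in[0,1]}\big(\mathrm E|u(t)-u^*(t)|^2\big)^{1/2}\le C(L)\,h\,\big(\lambda^{-1}\|u_t^*\|_{W^{1,2}}+\sqrt{P/\alpha}\big).$$

## 6 Discussion

### 6.1 Practical Considerations

Our rates count evaluations of $f$ and assume exact arithmetic. The linear algebra is dense, and small tolerances need correspondingly high precision. The grid and weights do not depend on $f$, so at fixed $\lambda$ and $\varepsilon$ they can be reused for all model parameters in an inverse problem. The constant in Theorem 4.1 grows like $e^{CL^2}$, so the bound is not informative for stiff systems.

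### 6.2 Connections and Outlook

Theorem 4.3(i) is a limit on Algorithm 1 with a fixed prior, and is not a lower bound for all numerical methods. The square root in Corollary 4.2(c) reflects the use of about $\nu^2$ points to control a polynomial of degree $\nu$, as in stable approximation from equally spaced samples (Platte et al., 2011). We do not claim that the rates in Corollary 4.2 are optimal. We also leave open the behaviour of the squared exponential solver on equally spaced grids when $h/\lambda\to0$.

## 7 Appendix

Sections 7.1 and 7.2 contain results valid on any grid. Sections 7.3 to 7.5 prove the statements of the main text. The estimates specific to the grid (3) are proved in Section 7.6, which depends only on Sections 7.1 and 7.2.

### 7.1 Posterior Variance and Error Propagation

Here $k$ may be any continuous covariance with $k(0,0)>0$, and we assume $r_j>0$ for $j\ge2$. The first lemma is a form of the standard identity between posterior variance and worst-case error (see Kanagawa et al., 2018).

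**Lemma 7.1** (Worst-case error). *Let $\mathcal Lg$ be $g(t)$ or $\int_0^tg$, and let $V$ be $v_n(t)$ or $\sigma_n^2(t)$ respectively. Let $\psi\in H$ represent $\mathcal L$, and put $b=(K_n+R_n)^{-1}(\psi(s_j))_{j\le n}$. For $g\in H$ and $y\in\mathbb R^n$ with $y_1=g(0)$,*

$$\Big|\mathcal Lg-\sum_{j=1}^nb_jy_j\Big|^2\le V\Big(\|g\|^2+\sum_{j=2}^n\frac{(y_j-g(s_j))^2}{r_j}\Big). \tag{4}$$

*Moreover,*

$$V=\max\Big\{(\mathcal Lg)^2:\ g(0)=0,\ \|g\|^2+\sum_{j=2}^ng(s_j)^2/r_j\le1\Big\}. \tag{5}$$

*Proof.* Put $g_0=\psi-\sum_jb_jk(\cdot,s_j)$. The Gaussian conditioning formulas give $g_0(s_j)=r_jb_j$ and $V=\mathcal Lg_0=\|g_0\|^2+\sum_jr_jb_j^2$. Since

$$\mathcal Lg-\sum_jb_jy_j=\langle g,g_0\rangle+\sum_{j\ge2}b_j(g(s_j)-y_j),$$

the Cauchy–Schwarz inequality gives (4). Taking $y=0$ bounds the maximum in (5) by $V$. If $V>0$, equality holds at $g_0/\sqrt V$. □

For covariance (2), testing (5) with a multiple of $te^{-t^2/4\lambda^2}$ shows by induction that Algorithm 1 has $r_j>0$ for all $j\ge2$.

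**Lemma 7.2** (Stability). *Define*

$$\Gamma=\sum_{n=1}^{N-1}\sigma_n^2(s_{n+1})/r_{n+1}.$$

*Let $g\in H^P$ satisfy $g(0)=u_t^*(0)$, and put $\rho=\|u_t^*-g\|_\infty$. There is a random variable $S$ such that $|m^N(t)-u^*(t)|\le\sigma_N(t)\sqrt S+\rho$ for all $t\in[0,1]$, and*

$$\mathrm ES\le e^{3L^2\Gamma}\Big(\|g\|^2+P\tau^2+3(1+L)^2\rho^2\sum_{j=2}^Nr_j^{-1}\Big).$$

*Proof.* Let $S_n=\|g\|^2+\sum_{j=2}^n|\mathrm f_j-g(s_j)|^2/r_j$. Applying (4) to each component gives

$$|m^n(t)-u^*(t)|\le\sigma_n(t)\sqrt{S_n}+\rho.$$

The Lipschitz condition then gives

$$|\mathrm f_{n+1}-g(s_{n+1})|\le(1+L)\rho+L\sigma_n(s_{n+1})\big(\sqrt{S_n}+\tau|Z_{n+1}|\big).$$

Squaring and taking expectations,

$$\mathrm ES_{n+1}+P\tau^2\le\Big(1+\frac{3L^2\sigma_n^2(s_{n+1})}{r_{n+1}}\Big)(\mathrm ES_n+P\tau^2)+\frac{3(1+L)^2\rho^2}{r_{n+1}}.$$

Iterate this inequality and take $S=S_N$. □

### 7.2 The Squared Exponential Space

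We use two standard descriptions of $H$ for covariance (2). The first is

$$\|g\|^2=\frac1{2\pi}\int_{\mathbb R}\frac{|\hat g(\omega)|^2e^{\lambda^2\omega^2}}{2\sqrt\pi\lambda}\,d\omega. \tag{6}$$

The second is that the functions $\phi_i(t)=e^{-t^2/4\lambda^2}t^i/\sqrt{i!(2\lambda^2)^i}$, $i\ge0$, form an orthonormal basis (Steinwart et al., 2006). By translation invariance, with $x$ measured from any origin,

$$\Big\|e^{-x^2/4\lambda^2}\sum_ia_ix^i\Big\|^2=\sum_ia_i^2\,i!\,(2\lambda^2)^i. \tag{7}$$

The next lemma applies the chain rule for information gain (as in Srinivas et al., 2010) to the mismatch rule of Algorithm 1.

**Lemma 7.3** (Half a bit per evaluation). *On any grid, let $A_{n,\nu}$ be the matrix with entries $\sum_{j=2}^n\phi_i(s_j)\phi_{i'}(s_j)/r_j$ for $1\le i,i'\le\nu$. Then $\det(I+A_{n,\nu})$ increases to $2^{n-1}$ as $\nu\to\infty$.*

*Proof.* Take $\tau=1$. Conditioning on the exact observation at zero leaves the covariance $k(s,t)-k(s,0)k(0,t)=\sum_{i\ge1}\phi_i(s)\phi_i(t)$. Let $K'$ be its matrix at $s_2,\dots,s_n$, and let $R'=\mathrm{diag}(r_2,\dots,r_n)$. By Sylvester's determinant identity, $\det(I+A_{n,\nu})$ increases to $\det(K'+R')/\det R'$. The numerator is the product of the successive conditional variances of the observations. These are $v_{j-1}(s_j)+r_j=2r_j$. □

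### 7.3 Consistency and Rates

*Proof of Theorem 4.1.* Lemma 7.9 below proves (i), together with

$$\Gamma\le C,\quad r_j\ge c\varepsilon\ \ (j\ge2),\quad \|\sigma_N\|_\infty^2\le C\varepsilon h,\quad Nh\le C\log^2(e+\lambda\sqrt\ell).$$

Part (iii) is then Lemma 7.2 with $\rho=0$.

For (ii), take $g\in H^P$ and put $\rho=\|u_t^*-g\|_\infty$. Adding $(u_t^*(0)-g(0))k(\cdot,0)$ to $g$ increases both the approximation error and the norm by at most $\rho$. We may therefore assume $g(0)=u_t^*(0)$. Lemma 7.2 gives

$$\mathrm E\|m^N-u^*\|_\infty^2\le C\varepsilon h\big(\|g\|^2+P\tau^2\big)+C(Nh+1)\rho^2.$$

Given the evaluations, $u-m^N$ is the integral of a centred process whose components have variance $\tau^2v_N\le\tau^2\varepsilon$. By the Cauchy–Schwarz inequality, $\mathrm E\|u-m^N\|_\infty^2\le P\tau^2\varepsilon$. These two estimates prove (ii). □

*Proof of Corollary 4.2.* The bounds on $N$ follow from Theorem 4.1(i). In all three cases $\tau$ and $\lambda\sqrt\ell$ are bounded. If $\hat g$ is supported in $[-\Omega,\Omega]$, then (6) and $h\le C\lambda$ give

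$$\varepsilon h\|g\|^2\le Ce^{\lambda^2\Omega^2-\ell}\|g\|_{L^2(\mathbb R)}^2. \tag{8}$$

For (a) and (b) we approximate by convolution, as is usual for rescaled Gaussian priors (van der Vaart and van Zanten, 2007). Extend $u_t^*$ to a compactly supported function on $\mathbb R$, continuous in case (a) and in $W^{q,\infty}$ in case (b). Let $\chi$ be a real Schwartz function whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. Let $g$ be the convolution of the extension with $\Omega\chi(\Omega\,\cdot)$, where $\Omega=\sqrt{\ell/2}/\lambda$.

The $L^2$ norm of $g$ is bounded, so (8) is $O(\varepsilon^{1/2})$. In case (a), $\|u_t^*-g\|_\infty\to0$ because $\Omega\to\infty$. In case (b), the moments of $\chi$ of positive order vanish, so Taylor's formula gives $\|u_t^*-g\|_\infty=O(\Omega^{-q})$. Here $\Omega$ is of order $M/\log M$ and $\varepsilon^{1/4}=M^{-q}$. Theorem 4.1(ii) now proves (a) and (b).

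For (c), put $x=t-\frac12$, $z_0=\sin\frac12$ and $\nu=\lfloor\ell/10\rfloor$. The function $u_t^*(\frac12+\arcsin z)$ is analytic near $[-z_0,z_0]$. By Bernstein's theorem, a polynomial $p$ of degree at most $\nu$ approximates it there to within $Ce^{-c\nu}$. Chebyshev's growth inequality gives $|p|\le C(2/z_0)^\nu\le C5^\nu$ on $[-1,1]$. Define

$$g(t)=p(\sin x)\,\frac{\sin\eta x}{\eta x},\qquad\eta=e^{-\ell/10}.$$

Then $\|u_t^*-g\|_\infty\le C(e^{-c\nu}+\eta^2)$. Also $\hat g$ is supported in $[-\nu-1,\nu+1]$, and $\|g\|_{L^2}^2\le C25^\nu/\eta$. Since $\lambda^2=1/\ell$ and $\frac1{10}\log25+\frac1{10}+\frac1{100}<\frac12$, the bound (8) is $O(e^{-\ell/2})$. Every term in Theorem 4.1(ii) is therefore exponentially small in $\ell$. □

### 7.4 Optimality at Fixed Hyperparameters

*Proof of Theorem 4.3.* Constants may depend on $\lambda$.

(i) For $\xi\in\mathbb R^\nu$ write $g=\sum_{i=1}^\nu\xi_i\phi_i=e^{-t^2/4\lambda^2}p(t)$. Here $p=\sum_ia_it^i$, with $\xi_i^2=a_i^2\,i!\,(2\lambda^2)^i$. Let $U(t)=\int_0^tg$. By (5),

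$$\|U\|_\infty^2\le\|\sigma_N\|_\infty^2\,\xi^\top(I+A_{N,\nu})\xi.$$

Integration by parts gives

$$\int_0^1e^{-t^2/4\lambda^2}(1-t)p^2\,dt=-\int_0^1U\,\big((1-t)p\big)'\,dt\le(\nu+1)^{3/2}|a|\,\|U\|_\infty.$$

The left side is at least $c\int_0^{1/2}p^2\ge C^{-\nu}|a|^2$. The last inequality follows by expanding $p$ in the orthonormal Legendre polynomials of $[0,\frac12]$, whose coefficients grow at most exponentially in the degree. Hence $\|U\|_\infty^2\ge C^{-\nu}|a|^2$, and

$$C^{-\nu}\,\mathrm{diag}\Big(\frac1{i!(2\lambda^2)^i}\Big)_{1\le i\le\nu}\preceq\|\sigma_N\|_\infty^2\,(I+A_{N,\nu}).$$

Taking determinants and using Lemma 7.3,

$$2\log\frac1{\|\sigma_N\|_\infty}\le\frac{M\log2}\nu+\frac\nu2\log\nu+O(\nu).$$

For $\nu=\lceil2\sqrt{M\log2/\log M}\rceil$ the right side is $(2+o(1))\Psi(M)$. Given the evaluations, each component of $u(t)$ is normal with variance $\tau^2\sigma_N^2(t)$. Thus $\mathrm E|u(t)-u^*(t)|\ge\sqrt{2/\pi}\,\tau\sigma_N(t)$, which proves (i).

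(ii) We first bound the error in terms of $\ell$. The function $e^{t^2/4\lambda^2}u_t^*(t)=\sum_ia_it^i$ is entire of order at most two. So for each $\eta\in(0,\frac14)$ we have $|a_i|\le C_\eta\,i^{-(1/2-\eta)i}$ for $i\ge1$. Take $g=e^{-t^2/4\lambda^2}\sum_{i\le\nu}a_it^i$ with $\nu=\lceil2\ell/\log\ell\rceil$. By (7),

$$\|u_t^*-g\|_\infty\le e^{-(1-2\eta+o(1))\ell},\qquad\|g\|^2\le e^{(4\eta+o(1))\ell}.$$

As $\eta$ is arbitrary, Theorem 4.1(ii) gives $\mathcal E\le e^{-(1/2-o(1))\ell}$.

We next count the grid points. Put $\beta=1/(2\lambda^2)$ and $y=\ell+\log N$. Theorem 4.1(i) shows that $y=(1+o(1))\ell$, and Lemma 7.4 gives

$$(N-2)\log2\le\sum_{i\ge1}\log\big(1+e^y\beta^i/i!\big).$$

The terms with $i\le y/\log^2y$ contribute $O(y^2/\log^2y)$, and those with $i>y$ contribute $O(1)$. By Stirling's formula, each remaining term is at most $\log2+(y-(1-o(1))\,i\log y)_+$, uniformly in $i$. Summing gives

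$$N\log2\le(1+o(1))\frac{\ell^2}{2\log\ell}.$$

For any fixed $\theta\in(0,1)$, the choice $\ell=2\theta\Psi(M)$ therefore gives $N\le(\theta^2+o(1))M$ and $\mathcal E\le e^{-(\theta-o(1))\Psi(M)}$. Letting $\theta$ tend to one sufficiently slowly completes the proof. □

### 7.5 Equally Spaced Grids

*Proof of Proposition 5.1.* The matrix $K=K_N$ is Toeplitz. By Poisson summation its symbol is

$$F(\theta)=2\sqrt\pi\kappa\sum_{j\in\mathbb Z}e^{-\kappa^2(\theta+2\pi j)^2}>0.$$

Hence $K^{-1}$ and $(K+R_N)^{-1}$ are bounded uniformly in $N$. Gaussian decay gives

$$K\mathbf 1=F(0)\mathbf 1-\mathbf a,\qquad z_N(1)=h(2\sqrt\pi\kappa\,\mathbf 1-\mathbf b),$$

where the boundary corrections $\mathbf a$ and $\mathbf b$ have Euclidean norms bounded uniformly in $N$. Since $(K+R_N)^{-1}\preceq K^{-1}$,

$$m^N(1)\le2\sqrt\pi\kappa h\,\mathbf 1^\top K^{-1}\mathbf 1+O(\sqrt h)=\frac{2\sqrt\pi\kappa}{F(0)}+O(\sqrt h).$$

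Finally, $\mathrm E|u(1)-1|\ge1-m^N(1)$. □

*Proof of Proposition 5.2.* The kernel $k$ is the covariance of $W(t+\lambda)-W(t-\lambda)$ for a two-sided Brownian motion $W$. The increment of $W$ over $[s_n+\lambda,s_{n+1}+\lambda]$ is independent of all earlier increments, so $r_{n+1}\ge h$. The triangle inequality for conditional standard deviations gives $\sqrt{r_{n+1}}\le\sqrt{r_n/2}+\sqrt{2h}$, so $r_n\le24h$.

The space $H$ consists of the functions $g(t)=\int_{t-\lambda}^{t+\lambda}\zeta$, and $\|g\|$ is the least possible $\|\zeta\|_{L^2}$. In particular $\|g'\|_{L^2}\le2\|g\|$. For $g$ admissible in (5), and $t\le s_{n+1}$,

$$\int_0^t|g|\le h\sum_{j\le n}|g(s_j)|+h\int_0^1|g'|\le h\Big(\sum_{j\le n}r_j\Big)^{1/2}+2h\le7h.$$

Thus $\|\sigma_N\|_\infty\le7h$ and $\Gamma\le49$.

Set $\zeta=u_t^*(0)/(2\lambda)$ on $[-\lambda,\lambda]$, and $\zeta(t+\lambda)=\zeta(t-\lambda)+u^*_{tt}(t)$ for $0<t\le1$. Set $\zeta=0$ elsewhere. The resulting $g$ equals $u_t^*$ on $[0,1]$. On $[-\lambda,1+\lambda]$, $\zeta$ is the constant $u_t^*(0)/(2\lambda)$ plus at most $\lceil1/(2\lambda)\rceil$ translates of $u^*_{tt}$. Hence $\|g\|\le C\lambda^{-1}\|u_t^*\|_{W^{1,2}}$. Apply Lemma 7.2 with $\rho=0$, and add the posterior variance $P\tau^2\sigma_N^2(t)$. □

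### 7.6 Covariance Properties on the Equal-Variance Grid

We now work with covariance (2) and grid (3). Positive constants $c,C$ depend only on $\lambda_0$, and $\ell$ is sufficiently large in terms of $\lambda_0$. Put $h_n=s_{n+1}-s_n$ and $w=\lambda\sqrt\ell$. For $t>0$ define

$$d(t)=\min(t,w),\qquad D(t)=\frac{\ell}{\log(ew/d(t))},\qquad\delta(t)=\frac{d(t)}{D(t)^2}.$$

We will show that, on intervals of length $d(t)$, the relevant functions are close to polynomials of degree comparable to $D(t)$. We will also show that, outside a short initial layer, the step at $t$ is comparable to $\delta(t)$.

The ratio $\delta(t)/t$ is non-increasing. With $y=d(t)/w$ we have $\delta(t)=w\ell^{-2}y\log^2(e/y)$. On $(0,1]$, the function $y\log^2(e/y)$ rises to $4/e$ and then falls to $1$. Consequently

$$\delta(s)\le2\delta(t)\quad(s\le t),\qquad\delta(t)\le2\lambda\ell^{-3/2}. \tag{9}$$

Put $t_0=d(1)\ell^{-4}$ and $t_1=d(1)\ell^{-1}$. Since $w\le\lambda_0\sqrt\ell$, for $t\ge t_0/2$ we have

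$$\lambda/d(t)\le w/d(t)\le\ell^5,\qquad\ell/(6\log\ell)\le D(t)\le\ell. \tag{10}$$

For $s_n<1$, define

$$|g|_n^2=\varepsilon\|g\|^2+\sum_{j=2}^ng(s_j)^2,\qquad B_n=\{g\in H:g(0)=0,\ |g|_n\le1\}.$$

Since $r_2=\dots=r_n=\varepsilon$, formula (5) becomes

$$v_n(t)=\varepsilon\max_{g\in B_n}g(t)^2,\qquad\sigma_n^2(t)=\varepsilon\max_{g\in B_n}\Big(\int_0^tg\Big)^2. \tag{11}$$

By the definition of the grid, every $g\in B_n$ satisfies

$$\|g\|\le e^{\ell/2},\qquad|g|\le1\ \text{on }[0,s_{n+1}],\qquad|g(s_n)|\le2^{-1/2}. \tag{12}$$

**Lemma 7.4** (Counting). *If $s_n<1$ and $\beta\ge s_n^2/(2\lambda^2)$, then*

$$(n-1)\log2\le\sum_{i\ge1}\log\big(1+ne^\ell\beta^i/i!\big).$$

*In particular, $[0,w]$ contains at most $C\ell^2$ grid points.*

*Proof.* The $i$th diagonal entry of $A_{n,\nu}$ is at most $ne^\ell\beta^i/i!$. Hadamard's inequality and Lemma 7.3 give the first claim. If $s_n\le w$, take $\beta=\ell/2$, so that $\beta^i/i!\le e^{e\beta-i}\le e^{2\ell-i}$. Then $n\le C(\ell+\log n)^2$, which implies $n\le C\ell^2$. □

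**Lemma 7.5** (Local polynomial approximation). *Let $t\ge t_0/2$ and $\nu=\lceil8D(t)\rceil$. Let $I_i$ be intervals with disjoint interiors and lengths at most $d(t)$. For each $g\in H$ there are polynomials $p_i$ of degree less than $\nu$ such that*

$$\sum_i\sup_{I_i}|g-p_i|^2\le e^{-4\ell}\|g\|^2.$$

*Proof.* Write $d=d(t)$ and $y=d/w$. By (6),

$$\|g^{(\nu)}\|_{L^2(\mathbb R)}^2\le2\sqrt\pi\lambda\Big(\frac{\nu}{e\lambda^2}\Big)^\nu\|g\|^2.$$

The Taylor polynomial at the left end of $I_i$ has error at most $d^{\nu-1/2}\|g^{(\nu)}\|_{L^2(I_i)}/(\nu-1)!$. Using $\nu!\ge(\nu/e)^\nu$, the sum of squared errors is at most

$$2\sqrt\pi\,\nu^2\,\frac\lambda d\Big(\frac{e\ell y^2}\nu\Big)^\nu\|g\|^2.$$

Now $e\ell y^2/\nu\le(e/8)y^2\log(e/y)\le y/e$, and $(y/e)^\nu\le e^{-8\ell}$. By (10), the factor in front is $O(\ell^7)$. □

For the next two lemmas we recall that the Chebyshev polynomials satisfy

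$$T_\nu^{(i)}(1)=\prod_{j=0}^{i-1}\frac{\nu^2-j^2}{2j+1}\le\frac{\nu^{2i}}{(2i-1)!!}. \tag{13}$$

The inequality of the Markov brothers states that $\sup_I|p^{(i)}|\le(2/|I|)^iT_\nu^{(i)}(1)\sup_I|p|$ for polynomials $p$ of degree at most $\nu$ (Borwein and Erdélyi, 1995). For equally spaced points, the following lemma is contained in Coppersmith and Rivlin (1992).

**Lemma 7.6** (Sampling of polynomials). *For each $A>0$ there are $C_A$ and $\nu_A$ with the following property. Let $\nu\ge\nu_A$, and let a finite subset $X$ of a closed interval $I$ meet every closed subinterval of length $\Delta=A|I|/\nu^2$. Then $\sup_I|p|\le C_A\max_X|p|$ for every polynomial $p$ of degree at most $\nu$.*

*Proof.* Choose an integer $J$ with $(2A)^J/J!\le\frac12$, and assume $\nu^2\ge4JA$. Let $|p|$ attain its maximum on $I$ at $x_0$. On the longer side of $x_0$, choose $x_1,\dots,x_J\in X$ with

$$(2i-2)\Delta\le|x_i-x_0|\le(2i-1)\Delta.$$

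These points are at least $\Delta$ apart, so their Lagrange basis polynomials are bounded at $x_0$ by $(2J)^J$. By the Markov inequality, the interpolation remainder at $x_0$ is at most

$$\frac{\Delta^J(2J-1)!!}{J!}\sup_I|p^{(J)}|\le\frac{(2A)^J}{J!}|p(x_0)|\le\frac12|p(x_0)|.$$

We may therefore take $C_A=2J(2J)^J$. □

**Lemma 7.7** (Step sizes). *Suppose $s_n<1$.*

*(a) If $t_0/2\le s_{n+1}<1$, then $h_n\ge c\,\delta(s_{n+1})$.*

*(b) If $s_n\ge t_0$, then $h_n\le C\delta(s_n)$ and $r_{n+1}\ge c\varepsilon$.*

*(c) If $s_n<t_0$, then $s_{n+1}\le C\ell t_0\le C\delta(t_1)$ and $r_{n+1}=\varepsilon$.*

*Proof.* (a) Put $t=s_{n+1}$ and $d=d(t)$. We may assume $h_n\le d$, since $\delta(t)\le d$. As $v_n(t)=\varepsilon$, formula (11) provides $g\in B_n$ with $g(t)=1$. By Lemma 7.5, a polynomial $p$ of degree at most $8D(t)$ approximates $g$ on $[t-d,t]$ to within $0.1$. By (12), $|p|\le1.1$ on this interval, and $p(t)-p(s_n)\ge0.09$. The Markov inequality gives $|p'|\le C/\delta(t)$, and (a) follows.

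(b) We construct a test function for (11) that grows quickly to the right of $s_n$. Put $t=s_n$, $d=d(t)$, $\nu=\lfloor D(t)/16\rfloor$ and $\Delta=d/\nu^2$, so that $\Delta$ is comparable to $\delta(t)$. With $x=s-t$, define

$$Q(x)=\frac{\Delta}{2x}\big\{T_\nu(1+2x/d)-1\big\}=\sum_{i<\nu}a_ix^i,\qquad\varphi(s)=\Big(1+\frac xt\Big)Q(x)\,e^{-x^2/4\lambda^2}.$$

Then $\varphi(0)=0$. From (13),

$$a_0=1,\qquad a_1\ge\frac1{4\Delta},\qquad0\le a_i\le\frac{\Delta^{-i}}{(i!)^2}.$$

*Norm of $\varphi$.* We have $2\lambda^2/\Delta^2=2\nu^4(w/d)^2/\ell\le\nu^3(w/d)^2$. Hence (7) gives

$$\big\|Qe^{-x^2/4\lambda^2}\big\|^2\le(w/d)^{2\nu}\sum_i(\nu^i/i!)^3\le(ew/d)^{3\nu}\le e^{3\ell/16}.$$

By (7) and (10), the factor $1+x/t$ multiplies the norm by at most $1+\sqrt{2\nu}\,\lambda/t\le\ell^6$. Thus $\varepsilon\|\varphi\|^2\le1$.

*Values on the grid.* We claim that

$$|\varphi(s)|\le\min(1,\Delta/|x|),\qquad0\le s\le t. \tag{14}$$

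On this range $0\le1+x/t\le1$. For $|x|\le d$, the claim follows from $|T_\nu|\le1$ and $|T_\nu'|\le\nu^2$ on $[-1,1]$. If $y=|x|/d>1$, then $d=w$, and $|Q(x)|\le(\Delta/|x|)(4y)^\nu$. Since $\nu\le\ell/16$, we have $(4y)^\nu\le e^{\ell y^2/4}=e^{x^2/4\lambda^2}$. This proves (14).

On $[d/2,t]$ we have $\delta(s)\ge\delta(t)/2$. By (a), the grid points in this interval are at least $c\Delta$ apart. By (14), they contribute at most $C$ to $\sum_j\varphi(s_j)^2$. By Lemma 7.4 there are at most $C\ell^2$ points in $[0,d/2)$, and each contributes at most $4/\nu^4$. Their total is also bounded, by (10). Therefore $|\varphi|_n^2\le C_0$ for a constant $C_0$.

*Growth to the right.* For $0\le x\le8\sqrt{C_0}\,\Delta$, inequality (9) gives $e^{-x^2/4\lambda^2}\ge\frac12$. On this range (11) yields

$$v_n(t+x)\ge\frac{\varepsilon}{4C_0}\Big(1+\frac x{4\Delta}\Big)^2.$$

The right side exceeds $\varepsilon$ at $x=8\sqrt{C_0}\,\Delta$. Hence $h_n\le8\sqrt{C_0}\,\Delta$ and $r_{n+1}\ge\varepsilon/(4C_0)$.

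(c) Take $\varphi(s)=(s/t_0)e^{-s^2/4\lambda^2}$. By (7) and (10), $\varepsilon\|\varphi\|^2=2\varepsilon\lambda^2/t_0^2\le1$. Thus $|\varphi|_n^2\le n\le C\ell^2$. At $s=C'\ell t_0$ we have $s/\lambda\le C'\ell^{-5/2}$, so $\varphi(s)\ge C'\ell/2$. For a large enough constant $C'$, formula (11) gives $v_n(s)>\varepsilon$. Hence $s_{n+1}\le s<1$, and so $r_{n+1}=\varepsilon$. Finally, $\ell t_0=t_1/\ell^2\le\delta(t_1)$. □

**Lemma 7.8** (Variance of the state). *If $s_n<t\le s_{n+1}$, then $\sigma_n^2(t)\le\varepsilon t^2$. If also $t\ge t_1$, then $\sigma_n^2(t)\le C\varepsilon\,t\,\delta(t)$.*

*Proof.* The first bound follows from (11) and (12). For the second, write $d,D,\delta$ for the values at $t$, and let $\nu=\lceil8D\rceil$, so that $\delta\nu^2\le81d$. By (11), it suffices to show that $\int_0^t|g|\le C\sqrt{t\delta}$ for every $g\in B_n$.

By Lemma 7.7(b), (c) and (9), there is a constant $A$ such that every closed subinterval of $[0,t]$ of length $A\delta$ contains one of $s_1,\dots,s_n$. Divide $[0,t]$ into $J=\lceil t/d\rceil\le2t/d$ equal closed intervals $I_i$. Their common length lies in $[d/2,d]$.

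Take the polynomials $p_i$ of Lemma 7.5, and put $\eta_i=\sup_{I_i}|g-p_i|$. By (12), $\sum_i\eta_i^2\le e^{-3\ell}$. Each grid point lies in at most two of the intervals, so Lemma 7.6 gives

$$\sum_i\sup_{I_i}|p_i|^2\le C\Big(\sum_{j\le n}g(s_j)^2+\sum_i\eta_i^2\Big)\le C. \tag{15}$$

For $x\in I_i$, let $\bar x$ be a nearest grid point in $I_i$. Then $|x-\bar x|\le A\delta$, and

$$|g(x)|\le|g(\bar x)|+|p_i(x)-p_i(\bar x)|+2\eta_i.$$

We integrate the three terms over $[0,t]$. For the first, $\int_0^tg(\bar x)^2dx\le2A\delta\sum_{j\le n}g(s_j)^2\le2A\delta$, so its integral is at most $\sqrt{2At\delta}$.

For the second, $p_i$ has at most $\nu$ monotone pieces, so

$$\int_{I_i}|p_i(x)-p_i(\bar x)|\,dx\le2A\delta\int_{I_i}|p_i'|\le4A\delta\nu\sup_{I_i}|p_i|.$$

By (15), the sum over $i$ is at most $C\delta\nu\sqrt J\le C\sqrt{t\delta}$.

The third term contributes at most $2d\sqrt J\,e^{-3\ell/2}\le CDe^{-3\ell/2}\sqrt{t\delta}\le C\sqrt{t\delta}$. □

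**Lemma 7.9** (Properties of the grid). *The construction (3) terminates, with $N\le C(\ell^2+\ell^{3/2}/\lambda)$ and $h\le C\lambda\ell^{-3/2}$. Moreover,*

$$\Gamma\le C,\quad r_j\ge c\varepsilon\ \ (j\ge2),\quad\|\sigma_N\|_\infty^2\le C\varepsilon h,\quad Nh\le C\log^2(e+w).$$

*Proof.* There are at most $C\ell^2$ points in $[0,w]$. By Lemma 7.7(a), every step ending in $(w,1)$ has length at least $cw/\ell^2$. This proves termination and the bound on $N$.

Lemma 7.7(b), (c) and (9) give $r_j\ge c\varepsilon$ and $h\le C\delta(1)\le C\lambda\ell^{-3/2}$. In particular $s_{N-1}>\frac12$. Lemma 7.7(a) then gives $h\ge c\,\delta(s_{N-1})\ge c\,\delta(1)/2$, so $h$ is comparable to $\delta(1)$.

If $w\le1$, then $N\le C\ell^2/w$ and $\delta(1)=w/\ell^2$. If $w>1$, then $N\le C\ell^2$ and $\delta(1)=\log^2(ew)/\ell^2$. The bound on $Nh$ follows in both cases.

Since $\sigma_N\le\sigma_n$ and $t_1^2\le\delta(1)$, Lemma 7.8 and (9) give $\|\sigma_N\|_\infty^2\le C\varepsilon\delta(1)\le C\varepsilon h$.

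It remains to bound $\Gamma$, which we do with Lemma 7.8. At most $C\ell^2$ terms have $s_{n+1}<t_1$, and each is at most $t_1^2\le\ell^{-2}$. A term with $t_1\le s_{n+1}<1$ is at most $C\delta(s_{n+1})$, and hence at most $Ch_n$ by Lemma 7.7(a). These terms sum to at most $C$. The final term is at most $C\delta(1)\le C$. □
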